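# Leaking First: Simulating Adaptive Leakage with Bounded-Leakage Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bounded-leakage differential privacy, due to Ligett, Peale and Reingold, measures the privacy of a mechanism conditioned on leaked information. The guarantee can vanish if one bit is leaked in response to a private output. We ask whether such leakage can be traded for a similar amount of leakage that comes first.

Consider an adaptive interaction with $n$ records from a finite universe. It mixes private steps of total budget $(\epsilon,\delta)$ with $\ell$ leaked bits, each an arbitrary function of the database and the coins used so far. For $\delta=0$, we simulate its transcript to total variation error $O(\beta)$ by publishing a data-independent seed and $\ell+O(\log(1/\beta))$ bits, and then running one $4\epsilon$-differentially private mechanism. For $\delta>0$ and $\epsilon\le1$, the same amount of leakage suffices with a $(32\epsilon,\delta')$-private mechanism and error $O(\beta+\delta')$, where $\delta'=O((\delta/\beta)^{\epsilon/\ln n})$.

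The exponent $\epsilon/\ln n$ is optimal up to a constant factor. For $\epsilon\le1/64$, $e^{-\epsilon\sqrt n/16}\le\delta\le1/100$ and a large universe, simulating a single leaked bit with $h$ bits and error $1/20$ can force $\delta'\ge\delta^{128\epsilon/\ln n}/O(h\ln(1/\delta))$. The seed is also necessary. Our simulations are not computationally efficient.

**Keywords and phrases** differential privacy, leakage, adaptive composition, shared randomness, simulation

## 1 Introduction and Related Work

Differential privacy (DP) [7] limits what a mechanism reveals about any one record, but private outputs are often accompanied by releases that are not private. Ligett, Peale and Reingold [12] model this with a *leakage function*. A mechanism satisfies *bounded-leakage differential privacy* (blDP) if it is private after conditioning on the leaked value.

The notion works best when the leakage comes first: the curator publishes some exact statistics and then runs a private mechanism with fresh coins. It is fragile otherwise. Leakage that shares coins with the mechanism can destroy the guarantee [12, Example 5]. The adaptive composition theorem of [12] concerns an experiment in which the adversary *names* each leaked value and each round is conditioned separately. If leaks are instead *observed*, and the whole transcript is conditioned on them, a single bit breaks blDP (Example 6).

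Does this reflect a real difference in power, or only a poor choice of what to condition on? In this work we ask:

*Can every interaction that mixes private mechanisms with $\ell$ bits of arbitrary leakage be reproduced by leaking about $\ell$ bits first and then running one private mechanism?*

Two settings motivate the question.

### Application: Quality Metrics for a Census

Suppose an agency publishes noisy counts and then reports their exact total squared error. The report is short, but it is not an invariant that could have been computed in advance, since it depends on the noise. We would like to know whether the agency has stayed within the model of invariants followed by private releases.

### Application: Leakage of the Coins

A side channel may expose a few bits that depend on both the database and the mechanism's coins. The positive result of [12, Theorem 9] requires leakage that is nearly independent of the output. We would like a statement that assumes only that the leakage is short.

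### Our Contributions

We allow the simulator to publish a seed that does not depend on the data, and we count only the remaining leaked bits. All universes and output spaces are finite.

For pure DP, the answer is yes (Section 3.2). An interaction with budget $\epsilon$ and $\ell$ leaked bits is simulated to error $3\beta$ by leaking $\ell+3\log(1/\beta)+O(1)$ bits and then running a $4\epsilon$-DP mechanism. The factor $4$ can be brought arbitrarily close to $2$ with a constant number of further bits. There is no dependence on the number of rounds, the number of records or the size of the universe.

For approximate DP with $\epsilon\le1$, the same leakage suffices, but $\delta$ becomes $\delta'=O((\delta/\beta)^{\epsilon/\ln n})$ and $\epsilon$ becomes $32\epsilon$. The error is $O(\beta+\delta')$, and no relation between $\ell$ and $\delta$ is needed (Theorem 9).

We then show that this loss in $\delta$ is inherent (Section 3.3). For small $\epsilon$, $\delta\ge e^{-\epsilon\sqrt n/16}$ and a large universe, the exponent $\epsilon/\ln n$ is optimal up to a constant factor, already for one leaked bit. In particular, when $\delta=n^{-c}$, replacing that bit can take $\Omega_c(1/\delta')$ bits. This lower bound holds even against the more permissive Hamming-scaled form of blDP suggested in [12, Remark 19]. We also show that without a seed, no bounded number of bits suffices.

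These results are reductions. They do not say that leaked bits are harmless. They say that leaking late, adaptively or about the coins is no worse than leaking first, up to the stated losses. The longer proofs are in the appendices.

### Additional Related Work

Work on privacy in the presence of invariants, such as [5], treats statistics that are fixed in advance. The closest results on *interleaving* concern max-information. Dwork et al. [6] show that short outputs and pure DP mechanisms can be composed in any order with bounded max-information. Rogers et al. [16] show that order matters for approximate DP: a short output followed by a private mechanism can reconstruct the database. These results bound a measure of information, whereas we reproduce the distribution of the transcript. We know of no earlier simulation theorem or lower bound for exchanging the order.

Our constructions use several known ideas. We sample through an exponential race, as in the Poisson functional representation of Li and El Gamal [11]. Identifying a shared sample by a short hash follows Braverman and Rao [4]. Privatizing a race by raising its weights to a power $\alpha$, at privacy cost $2\alpha\epsilon$, is due to Liu et al. [14], who use it to compress mechanisms that are already private. Their guarantee for approximate DP is averaged over the shared randomness. That does not suffice here, because the leak depends on the seed and we must condition on both.

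To get privacy for every seed, we look only at deletions from the database, as do Kohli and Laskowski [10], Ghazi et al. [9] and Linder et al. [13]. Our decoder is an exponential mechanism [15] with inverse-sensitivity scores [1]. It is related to the extension theorem of Borgs et al. [3], and its truncation resembles the choosing mechanism of [2].

## 2 Model

Databases lie in $\mathcal X^n$, where $\mathcal X$ is finite and $n\ge3$. We write $\operatorname{dist}$ for Hamming distance, and databases at distance one are *neighbors*. Output spaces are finite, and $\log$ is to base $2$. For a nonnegative function $p$, we write $|p|=\sum_zp(z)$.

A mechanism $M$ is $(\epsilon,\delta)$-DP if $\Pr[M(x)\in E]\le e^\epsilon\Pr[M(x')\in E]+\delta$ for all neighbors $x,x'$ and all events $E$. Iterating this gives *group privacy*: at distance at most $j$, the inequality holds with parameters $j\epsilon$ and
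$$g_j(\epsilon,\delta)=\delta\,(1+e^\epsilon+\dots+e^{(j-1)\epsilon})\le j\delta e^{(j-1)\epsilon}.$$

▶ **Definition 1** (blDP [12]). *Let $M(x,r)$ and $P(x,r)$ use the same coins $r$. The pair $(M,P)$ is $(\epsilon,\delta)$-blDP if*
$$\Pr[M(x,r)\in E\mid P(x,r)=o]\le e^\epsilon\Pr[M(x',r)\in E\mid P(x',r)=o]+\delta$$
*for all events $E$, all neighbors $x,x'$, and all values $o$ that have positive probability under both databases.*

Under this definition our question can be trivial. If $\mathcal X=\{0,1\}$, leaking the parity makes every mechanism blDP, because no two neighbors leak the same value [12, Example 18]. We therefore use the strengthening suggested in [12, Remark 19], taking its additive term from group privacy.

▶ **Definition 2** (Strong blDP). *The pair $(M,P)$ is* strongly $(\epsilon,\delta)$-blDP *if, for every $j$, the inequality of Definition 1 holds with parameters $(j\epsilon,g_j(\epsilon,\delta))$ for all $x,x'$ at distance $j$ under which $o$ has positive probability.*

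▶ **Definition 3** (Leaking first). *A* seeded $h$-bit leakage *has the form $P=(\sigma,Q)$, where the seed $\sigma$ does not depend on the database and $Q\in\{0,1\}^h$. The pair $(M,P)$ is an $(\epsilon,\delta)$* leak-first pair with $h$ bits *if, in addition:*

1. *$Q$ is a function of $x$ and $\sigma$;*
2. *$M$ outputs $A_{\sigma,Q}(x)$ using fresh coins, where every $A_{\sigma,o}$ is $(\epsilon,\delta)$-DP on all of $\mathcal X^n$.*

By group privacy, leak-first pairs are strongly blDP. Our upper bounds produce leak-first pairs, while our lower bounds apply to all strongly blDP pairs. A pair *simulates* a family of distributions $(p_x)$ *with error $\beta$* if, for every $x$, the output of $M$ is within total variation distance $\beta$ of $p_x$.

The definition in [12] asks for countably many leaked values, and our constructions use continuous seeds. This makes no difference. Given the seed, the output probabilities on all databases form a vector in a finite-dimensional space. By Carathéodory's theorem, some finitely supported seed distribution gives the same average vector.

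Next we describe the interactions to be simulated.

▶ **Definition 4** (Leaky interaction). *In each round $t=1,\dots,k$:*

1. *The analyst chooses a mechanism $M_t$ as a function of the transcript so far, and receives $y_t=M_t(x,r_t)$ for fresh coins $r_t$.*
2. *The analyst chooses a function $P_t$ in the same way, and receives $a_t=P_t(x,r_1,\dots,r_t)\in\{0,1\}^{\ell_t}$.*

*The lengths $\ell_t$ are fixed, and the interaction* leaks $\ell=\sum_t\ell_t$ bits. *A* reply rule *produces each $a_t$ at random from the transcript so far, without access to the database. The interaction has* budget $(\epsilon,\delta)$ *if its transcript is $(\epsilon,\delta)$-DP whenever the functions $P_t$ are replaced by a reply rule.*

Either step may be trivial, so leaks and private outputs can come in any order. The analyst's own coins can be treated as the output of a $(0,0)$-DP step. A reply rule is just part of a randomized analyst, so the basic and advanced composition theorems [8] both provide budgets.

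Let $Z$ be the set of transcripts $z=(y_1,a_1,\dots,y_k,a_k)$, and let $p_x$ be the distribution of the transcript on $x$. Define
$$q_x(z)=\prod_t\Pr[M_t(x)=y_t],$$
where $M_t$ is the mechanism chosen after the relevant prefix of $z$. For a reply rule $\phi$, let $\phi(z)$ be the product of the probabilities it assigns to $a_1,\dots,a_k$. The transcript under $\phi$ then has distribution $q_x\phi$.

▶ **Proposition 5.** *Suppose an interaction leaks $\ell$ bits and has budget $(\epsilon,\delta)$.*

*(a) For every $x$ there is a reply rule $\phi_x$ with $p_x=q_x\phi_x$. In particular, $p_x\le q_x$.*

*(b) For every $a\in\{0,1\}^\ell$, the restriction of $q_x$ to transcripts with leaked bits $a$ is a probability distribution, and it is $(\epsilon,\delta)$-DP in $x$. In particular, $|q_x|=2^\ell$.*

**Proof.** For (a), let $\phi_x$ be the conditional distribution of $a_t$ given the preceding transcript in the real run on $x$, defined arbitrarily after prefixes of probability zero. Since $r_t$ is fresh, $y_t$ has conditional distribution $M_t(x)$. Now apply the chain rule. For (b), use the reply rule that always answers with the bits of $a$. ◀

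## 3 The Relationship Between Adaptive Leakage and blDP

### 3.1 Does blDP Survive Adaptive Leakage?

With the leakage taken as it stands, it does not.

▶ **Example 6** (one adaptive bit). Let $\mathcal X=\{0,1\}$. Release $y$, an $\epsilon$-DP randomized response to the first record $x_1$. Then leak $a=x_1\oplus y$. Once $y$ is known, this is a deterministic statistic of the database, so each step is blDP by itself.

Both values of $a$ have positive probability under both values of $x_1$. Given $a$, however, $y=a\oplus x_1$ with certainty. The output $y$ is therefore not $(\epsilon',\delta')$-blDP with respect to $a$ for any $\epsilon'$ and any $\delta'<1$.

This does not contradict [12, Theorem 16], whose experiment never conditions an earlier output on a later leak. The example is also easy to repair: leak $x_1$ first, and compute $y$ and $a$ from it. No such repair is apparent in general, because the leak may be a different function of the database for each of a huge number of outputs.

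### 3.2 When Can Leakage Be Moved to the Front?

For pure DP, all that matters is that the output probabilities are bounded by a multiple of those of a private mechanism.

▶ **Theorem 7** (Pure DP). *Let $(p_x)$ be distributions with $p_x\le2^\ell\hat q_x$, where $\hat q_x$ is the output distribution of an $(\epsilon,0)$-DP mechanism. For all $\alpha\in(1,2]$ and $\beta\in(0,1/2]$, there is a $(2\alpha\epsilon,0)$ leak-first pair with*
$$h=\Big\lceil\ell+3\log\tfrac1\beta+\log\tfrac{\alpha}{\alpha-1}\Big\rceil$$
*bits that simulates $(p_x)$ with error $3\beta$.*

The converse is immediate. The output distribution of an $(\epsilon,0)$ leak-first pair with $h$ bits is at most $2^h$ times that of the $(\epsilon,0)$-DP mechanism that runs $A_{\sigma,o}$ with a uniformly random $o$. So this condition characterizes pure leak-first pairs, up to the losses in the theorem.

Proposition 5 lets us take $\hat q_x=2^{-\ell}q_x$. With $\alpha=2$ we obtain the following.

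▶ **Corollary 8.** *For every $\beta\in(0,1/2]$, every interaction that leaks $\ell$ bits and has budget $(\epsilon,0)$ is simulated with error $3\beta$ by a $(4\epsilon,0)$ leak-first pair with $\lceil\ell+3\log(1/\beta)+1\rceil$ bits.*

Approximate DP is harder. A transcript that is typical for $x$ may have wildly different probability under some neighbor of $x$, and there are too many neighbors for a union bound. We take a union bound over deletions instead, and this is where $\ln n$ enters.

▶ **Theorem 9** (Approximate DP). *Suppose an interaction leaks $\ell$ bits and has budget $(\epsilon,\delta)$ with $\epsilon>0$. Let $\beta\in(0,1/2]$, and let $\rho\ge1$ be an integer with*
$$3\delta\,(ne^\epsilon)^{2\rho}\le\beta.$$
*Then the interaction is simulated with error $4\beta+e^{-4\epsilon\rho}$ by a $(32\epsilon,\,4e^{-4\epsilon\rho})$ leak-first pair with $\lceil\ell+3\log(1/\beta)+2\rceil$ bits.*

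For $\delta>0$, the largest admissible $\rho$ gives a second privacy parameter
$$\delta'=4e^{-4\epsilon\rho}\le4e^{4\epsilon}\,(3\delta/\beta)^{2\epsilon/(\epsilon+\ln n)}.$$
For $\epsilon\le1$, this is $O((\delta/\beta)^{\epsilon/\ln n})$. If no $\rho\ge1$ is admissible, the displayed bound exceeds $1$ and there is nothing to prove.

### 3.3 Are the Losses Necessary?

The factor $\ln n$ may look like an artifact of the union bound. It is not.

▶ **Theorem 10** (The loss in $\delta$). *Let $0<\epsilon\le1$, $e^{-\epsilon\sqrt n/16}\le\delta\le1/100$ and $h\ge1$. Put $m=\lceil4\ln(1/\delta)/\ln n\rceil$. There are a finite universe $\mathcal X$ and a one-round interaction, with budget $(\epsilon,\delta)$ and one leaked bit, such that the following holds. If a strongly $(\epsilon',\delta')$-blDP pair with $\epsilon'\le1/2$ and a seeded $h$-bit leakage simulates the interaction with error $1/20$, then*
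$$\delta'\ \ge\ \frac{\delta^{\,4\epsilon'/\ln n}}{330\,(m+1)\,h}.$$

Here $m+1\le2\ln(1/\delta)$. Setting $\epsilon'=32\epsilon$ for $\epsilon\le1/64$ shows that the exponent in Theorem 9 is optimal up to a constant factor. If $\delta=n^{-c}$ for a constant $c$, then $h=\Omega_c(1/\delta')$, so superpolynomially small $\delta'$ requires superpolynomially many bits.

In the hard interaction, every $m$-tuple of individuals shares a secret. The mechanism reveals the secret of one random tuple. This is private with $\delta$ about $n^{-m/4}$, because a given individual is unlikely to be pivotal. The leak then reveals a bit indexed by that tuple. To get this bit right, a simulator must essentially commit to a list of $O(h)$ tuples. After that commitment, it is revealing a secret that only $m$ records hold.

The seed cannot be dropped either.

▶ **Proposition 11** (The seed). *For every $h\ge1$, there are a finite universe and an interaction with budget $(0,0)$ and one leaked bit that no strongly $(1/2,1/200)$-blDP pair with leakage in $\{0,1\}^h$ simulates with error $1/20$.*

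▶ **Remark.** The term $\ell$ in the leakage length is also needed. Suppose an interaction leaks one uniformly random $\ell$-bit record, with the other records fixed. Fix the seed, and for each leaked value pick one database consistent with it. Comparing with these at most $2^h$ databases shows that an $(\epsilon',\delta')$-blDP pair outputs the record with probability at most $e^{\epsilon'}2^{h-\ell}+\delta'$.

## 4 Tools for Leaking First

Both simulations follow one plan. The seed and the database together determine a sample $z^*$ of the transcript. We leak a hash of $z^*$. The hash removes nearly all competing transcripts, and a private mechanism then finds $z^*$ among those that remain.

The seed $\sigma$ consists of independent variables $T_z\sim\operatorname{Exp}(1)$ and uniform $H(z)\in\{0,1\}^h$, for $z\in Z$.

▶ **Lemma 12** (Isolation). *Let $\alpha\in(1,2]$ and $\beta\in(0,1/2]$. Let $p,q:Z\to[0,\infty)$ satisfy $|p|\ge1/2$ and $|q|\le K$, and suppose $2^h\ge K\alpha/((\alpha-1)\beta^3)$. Let $z^*$ minimize $T_z/p(z)$. Then $z^*$ has distribution $p/|p|$, and with probability at least $1-2\beta$ both of the following hold:*
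$$p(z^*)\ge\beta\,T_{z^*},\tag{1}$$
$$\sum_{z\ne z^*:\ H(z)=H(z^*)}\Big(\frac{q(z)}{\beta\,T_z}\Big)^{\alpha}\le\beta.\tag{2}$$

This lemma suffices for pure DP. For approximate DP, we first recover pointwise inequalities between nearby databases. Fix a default record, and let $x^S$ be $x$ with the records in $S\subseteq[n]$ replaced by the default. Define the *envelopes*
$$\underline p_x(z)=\min\Big\{p_x(z),\ \min_{|S|\le2\rho}e^{\epsilon|S|}q_{x^S}(z)\Big\},\qquad\overline q_x(z)=\max_{|S|\le2\rho}e^{-\epsilon|S|}q_{x^S}(z).$$

▶ **Lemma 13** (Envelopes). *Under the hypotheses of Theorem 9, for all $x$ and $x'$:*

*(a) $|\underline p_x|\ge1-\beta$;*

*(b) $|\overline q_x|\le2^{\ell+1}$;*

*(c) if $\operatorname{dist}(x,x')=j\le2\rho$, then $\underline p_{x'}\le e^{2\epsilon j}\,\overline q_x$ pointwise.*

These inequalities hold only up to distance $2\rho$, so the last tool is a decoder that needs only local information. The distance to the empty set is taken to be infinite.

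▶ **Lemma 14** (Decoding). *Let $\kappa>0$ and $\beta\le1$, and let $\rho\ge1$ be an integer. Let $(G_z)$ be a finite family of disjoint subsets of $\mathcal X^n$. Suppose that for every $z$ and every $x\in G_z$,*
$$\sum_{z'\ne z:\ \operatorname{dist}(x,G_{z'})\le2\rho}e^{-\kappa\operatorname{dist}(x,G_{z'})}\le\beta.\tag{3}$$
*Then there is an $(8\kappa,4e^{-\kappa\rho})$-DP mechanism that, for every $z$ and every $x\in G_z$, outputs $z$ with probability at least $1-\beta-e^{-\kappa\rho}$.*

## 5 Applications

### 5.1 Census: Publishing the Exact Error

Suppose an agency adds Gaussian noise to $d$ counting queries and rounds each answer to $\{0,\dots,n\}$. It then publishes the exact total squared error, which takes $\ell=\lceil\log(dn^2+1)\rceil$ bits.

▶ **Corollary 15.** *Let $\epsilon',\delta'\in(0,1)$ and $\beta\in(0,1/2]$. For a suitable standard deviation*
$$O\bigg(\frac{\sqrt d}{\epsilon'}\sqrt{\ln\frac1\beta+\frac{\ln n\,\ln(4/\delta')}{\epsilon'}}\bigg),$$
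*the noisy counts and their exact error are jointly simulated, with error $4\beta+\delta'$, by an $(\epsilon',\delta')$ leak-first pair with $\ell+O(\log(1/\beta))$ bits.*

**Proof.** Take $\epsilon=\epsilon'/32$, $\rho=\lceil\ln(4/\delta')/(4\epsilon)\rceil$ and $\delta=\beta(ne^\epsilon)^{-2\rho}/3$. The counts have $\ell_2$-sensitivity at most $\sqrt d$. By [8, Theorem A.1], Gaussian noise with any standard deviation above $\sqrt{2d\ln(1.25/\delta)}/\epsilon$ is $(\epsilon,\delta)$-DP. Apply Theorem 9. ◀

The noise still grows as $\sqrt d$, and the quality report costs only logarithmically many bits of invariants.

### 5.2 Coins and Advice

Let $M$ be $(\epsilon,0)$-DP, and let $P$ be any $\ell$-bit function of the database and the coins of $M$. The pair $(M,P)$ need not be blDP. It is a one-round interaction, however, so Corollary 8 applies. Up to error $3\beta$, whatever an observer learns from it can be learned from the seed, $\ell+O(\log(1/\beta))$ bits leaked in advance, and one $4\epsilon$-DP output whose coins stay secret.

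Theorem 7 also determines how much leakage a task requires.

▶ **Corollary 16.** *Suppose each database $x$ has a set of acceptable outputs, and some $(\epsilon,0)$-DP mechanism produces an acceptable output with probability at least $2^{-\ell}$ on every $x$. Then, for $\beta\in(0,1/2]$, a $(4\epsilon,0)$ leak-first pair with $\lceil\ell+3\log(1/\beta)+1\rceil$ bits does so with probability at least $1-3\beta$.*

**Proof.** Apply Theorem 7 with $\alpha=2$, taking $p_x$ to be the output distribution conditioned on acceptability. ◀

Conversely, guessing the leak turns an $h$-bit leak-first pair into a private mechanism, and loses a factor of at most $2^h$ in success probability.

## 6 Future Directions

Our simulators enumerate transcripts, and for approximate DP they also enumerate databases. Efficient versions for specific releases, such as that of Section 5.1, would be useful. We have not determined the best constant multiplying $\epsilon$. Finally, the interaction in Theorem 10 uses very large records, and Gaussian noise on counting queries may admit a smaller loss than Corollary 15 gives.

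## A Missing Proofs from Section 4

**Proof of Lemma 12.** The variables $T_z/p(z)$ are independent exponentials with rates $p(z)$. Their minimum is therefore attained at $z$ with probability $p(z)/|p|$, and it is exponential with rate $|p|$. So (1) fails with probability $e^{-|p|/\beta}\le e^{-1/(2\beta)}\le\beta$.

The density of $T_z$ is at most $1$. Hence, for $c\ge0$,
$$\mathbb E\min\{1,(c/T_z)^\alpha\}\le\int_0^\infty\min\{1,(c/t)^\alpha\}\,dt=\frac{c\,\alpha}{\alpha-1}.$$
Let $\Phi$ be the sum in (2) with each term capped at $1$. Given the variables $T_z$, the point $z^*$ is fixed, and each $z\ne z^*$ has the same hash with probability $2^{-h}$. Therefore
$$\mathbb E\,\Phi\le2^{-h}\,\frac{K}{\beta}\cdot\frac{\alpha}{\alpha-1}\le\beta^2.$$
By Markov's inequality, $\Phi\le\beta$ except with probability $\beta$. When $\Phi\le\beta<1$, no term was capped, so (2) holds. ◀

**Proof of Lemma 13.** Write $g_j=g_j(\epsilon,\delta)$. We have
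$$\sum_{1\le|S|\le2\rho}g_{|S|}\le\delta\sum_{j=1}^{2\rho}\frac{n^je^{(j-1)\epsilon}}{(j-1)!}\le3\delta(ne^\epsilon)^{2\rho}\le\beta.\tag{4}$$

(a) Fix $x$ and hold the reply rule $\phi_x$ of Proposition 5 fixed. The mechanism $u\mapsto q_u\phi_x$ is $(\epsilon,\delta)$-DP. It equals $p_x$ at $u=x$, and it is at most $q_{x^S}$ at $u=x^S$. Group privacy, applied to the event where $p_x>e^{\epsilon|S|}q_{x^S}$, gives
$$\sum_z\big(p_x(z)-e^{\epsilon|S|}q_{x^S}(z)\big)_+\le g_{|S|}.$$
For $S=\emptyset$ the left side is zero. The difference $p_x(z)-\underline p_x(z)$ is at most the sum of these positive parts over $S$, so (4) proves (a).

(b) Apply group privacy to each of the $2^\ell$ mechanisms in Proposition 5(b) and add the results. This gives
$$\sum_z\big(e^{-\epsilon|S|}q_{x^S}(z)-q_x(z)\big)_+\le2^\ell g_{|S|}.$$
Summing over nonempty $S$ and using (4), we get $|\overline q_x|\le2^\ell(1+\beta)\le2^{\ell+1}$.

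(c) Let $S$ be the set of positions where $x$ and $x'$ differ. Then $x^S=(x')^S$, so $\underline p_{x'}\le e^{\epsilon j}q_{x^S}\le e^{2\epsilon j}\overline q_x$. ◀

**Proof of Lemma 14.** Define weights
$$w_x(z)=\begin{cases}e^{-4\kappa\operatorname{dist}(x,G_z)}&\text{if }\operatorname{dist}(x,G_z)\le\rho,\\0&\text{otherwise,}\end{cases}\qquad w_x(\mathsf{fail})=e^{-\kappa\rho}.$$
The mechanism samples in proportion to $w_x$. Let $W_x$ be the total weight.

If $x\in G_z$, then $w_x(z)=1$. By (3), all other outputs have total weight at most $\beta+e^{-\kappa\rho}$. This proves the accuracy claim.

For privacy, let $x$ be any database and let $B_x=\{z:\operatorname{dist}(x,G_z)=\rho\}$. Suppose $B_x$ is nonempty. Choose $z_0\in B_x$ and $x_0\in G_{z_0}$ at distance $\rho$ from $x$. Every $z\in B_x$ has $\operatorname{dist}(x_0,G_z)\le2\rho$. Applying (3) at $x_0$ gives $|B_x|\le1+\beta e^{2\kappa\rho}\le2e^{2\kappa\rho}$. So in every case, with $\eta=2e^{-\kappa\rho}$,
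$$w_x(B_x)\le2e^{-2\kappa\rho}=\eta\,w_x(\mathsf{fail})\le\eta W_x.$$

Let $x'$ be a neighbor of $x$. If $z\notin B_x$ has positive weight at $x$, then $\operatorname{dist}(x,G_z)\le\rho-1$, and so $w_x(z)\le e^{4\kappa}w_{x'}(z)$. Thus, for every event $E$,
$$w_x(E)\le e^{4\kappa}w_{x'}(E)+\eta W_x.\tag{5}$$
Taking $E$ to be all outputs and exchanging $x$ and $x'$ gives $(1-\eta)W_{x'}\le e^{4\kappa}W_x$. We may assume $\eta<1$, since otherwise the privacy claim is vacuous. Multiplying (5) by $(1-\eta)/W_x$ yields
$$(1-\eta)\frac{w_x(E)}{W_x}\le e^{8\kappa}\frac{w_{x'}(E)}{W_{x'}}+\eta.$$
Since $w_x(E)/W_x\le1$, the mechanism is $(8\kappa,2\eta)$-DP. ◀

## B Missing Proofs from Section 3.2

**Proof of Theorem 7.** Put $q_x=2^\ell\hat q_x$. Let $z^*(x)$ minimize $T_z/p_x(z)$, and leak $Q=H(z^*(x))$. The mechanism $A_{\sigma,o}$ samples from $\{z:H(z)=o\}$ with weights
$$\big(q_x(z)/(\beta T_z)\big)^\alpha,$$
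and outputs $\mathsf{fail}$ if all the weights are zero.

By pure DP, the set of positive weights does not depend on $x$, and each weight changes by a factor of at most $e^{\alpha\epsilon}$ between neighbors. So $A_{\sigma,o}$ is $(2\alpha\epsilon,0)$-DP for every $\sigma$ and $o$.

Fix $x$ and apply Lemma 12 with $p=p_x$, $q=q_x$ and $K=2^\ell$. The sample $z^*(x)$ has distribution $p_x$. If (1) and (2) hold, then $z^*(x)$ has weight at least $1$, because $q_x\ge p_x$. The other candidates have total weight at most $\beta$. The output therefore differs from $z^*(x)$ with probability at most $3\beta$. ◀

**Proof of Theorem 9.** Let $z^*(x)$ minimize $T_z/\underline p_x(z)$, and leak $Q=H(z^*(x))$. Given the seed, call $x$ *good* if (1) and (2) hold with $p=\underline p_x$, $q=\overline q_x$ and $\alpha=2$. By Lemma 13(a,b), we can apply Lemma 12 with $K=2^{\ell+1}$. So each fixed $x$ is good with probability at least $1-2\beta$.

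Fix any seed and any $o\in\{0,1\}^h$. For each $z$ with $H(z)=o$, let
$$G_z=\{x:\ x\text{ is good and }z^*(x)=z\}.$$
We check (3) for this family with $\kappa=4\epsilon$. Let $x\in G_z$. Let $z'\ne z$ satisfy $H(z')=o$ and $j=\operatorname{dist}(x,G_{z'})\le2\rho$, and let $x'\in G_{z'}$ attain this distance. By (1) for $x'$ and Lemma 13(c),
$$\beta T_{z'}\le\underline p_{x'}(z')\le e^{2\epsilon j}\,\overline q_x(z'),\qquad\text{and so}\qquad e^{-4\epsilon j}\le\Big(\frac{\overline q_x(z')}{\beta T_{z'}}\Big)^2.$$
Summing over $z'$ and using (2) for $x$ proves (3).

Let $A_{\sigma,o}$ be the mechanism given by Lemma 14. It is $(32\epsilon,4e^{-4\epsilon\rho})$-DP on all of $\mathcal X^n$, for every $\sigma$ and $o$.

It remains to bound the error on a fixed $x$. The output differs from $z^*(x)$ with probability at most $2\beta+\beta+e^{-4\epsilon\rho}$. The distribution $\underline p_x/|\underline p_x|$ of $z^*(x)$ and the distribution $p_x$ are both pointwise at least $\underline p_x$. Their total variation distance is therefore at most $1-|\underline p_x|\le\beta$. The total error is at most $4\beta+e^{-4\epsilon\rho}$. ◀

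## C Missing Proofs from Section 3.3

Both lower bounds use the fact that a few spread-out distributions cannot predict a random table.

▶ **Lemma 17.** *Let $b:\mathcal J\to\{0,1\}$ be a uniformly random function on a finite set, and let $h\ge1$. For each $o\in\{0,1\}^h$, let $\nu_o:\mathcal J\times\{0,1\}\to[0,\gamma]$ be a fixed function with $|\nu_o|\le1$. Then*
$$\mathbb E_b\max_o\sum_J\nu_o(J,b(J))\le\frac12+\sqrt{\gamma h/2}.$$

**Proof.** The sum equals $|\nu_o|/2+Y_o$, where $Y_o=\sum_J\pm c_J$ has independent uniform signs and $c_J=|\nu_o(J,0)-\nu_o(J,1)|/2$. We have $c_J\le\gamma/2$ and $\sum_Jc_J\le1/2$, so $\sum_Jc_J^2\le\gamma/4$. Hence $\mathbb Ee^{\lambda Y_o}\le e^{\lambda^2\gamma/8}$. By Jensen's inequality, $\mathbb E\max_oY_o\le(h\ln2)/\lambda+\lambda\gamma/8$ for every $\lambda>0$. Optimizing $\lambda$ gives $\sqrt{\gamma h\ln2/2}\le\sqrt{\gamma h/2}$. ◀

**Proof of Theorem 10.** The hypotheses imply $n\ge64$. Put $\Delta=\sqrt n/8$, so that $\Delta+1\le\sqrt n/4$ and $e^{-\epsilon\Delta/2}\le\delta$. Let $\mathcal J=[n]^m$, and choose an integer $L$ with
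$$2^h\,n^m\,e^{(m+1)/2}\,2^{-L}\le1/100.\tag{6}$$

*The universe.* A record consists of a *secret table* $\mathcal J\to\{0,1\}^L$ and a *bit table* $\mathcal J\to\{0,1\}$. Given $s:\mathcal J\to\{0,1\}^L$ and $b:\mathcal J\to\{0,1\}$, define a database $x(s,b)$ as follows.

- The secret table of record $i$ holds $s(J)$ at $J$ if $i$ occurs in $J$, and zero otherwise.
- The bit table of record $1$ is $b$. All other bit tables are zero.

Call these databases *consistent*, and let $D(x)$ be the distance from $x$ to the nearest consistent database.

*The interaction.* The mechanism draws Laplace noise $\xi$ of scale $1/\epsilon$, and outputs $\bot$ if $D(x)+\xi>\Delta/2$. Otherwise it draws a uniform $J=(j_1,\dots,j_m)\in\mathcal J$ and outputs $(J,v_J(x))$. Here $v_J(x)$ is the strict majority, counted with multiplicity, of the entries at $J$ in the secret tables of records $j_1,\dots,j_m$. It is zero if there is no strict majority. The leak is the entry at $J$ in the bit table of record $1$, or $0$ after $\bot$.

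*The budget.* Let $\pi(x)$ be the probability of not outputting $\bot$, and let $x'$ be a neighbor of $x$. Since $D$ has sensitivity one, both $\pi$ and $1-\pi$ change by a factor of at most $e^\epsilon$ between $x$ and $x'$.

If $D(x)>\Delta$, then $\pi(x)\le e^{-\epsilon\Delta/2}\le\delta$. The DP inequality then follows from the bound on $1-\pi$.

If $D(x)\le\Delta$, then $x$ and $x'$ agree with one consistent database outside a set of at most $\sqrt n/4$ records. We have $v_J(x)=v_J(x')$ unless at least $m/2$ coordinates of $J$ fall in this set. That event has probability at most
$$2^m\Big(\frac1{4\sqrt n}\Big)^{m/2}=n^{-m/4}\le\delta.$$
Together with the bounds on $\pi$ and $1-\pi$, this gives the DP inequality. A reply rule only post-processes the output, so the interaction has budget $(\epsilon,\delta)$.

*The simulator's task.* Call a transcript *correct* for $x(s,b)$ if it has the form $(J,s(J),b(J))$. The real transcript is correct with probability at least $1-\delta/2\ge0.995$. So the simulator is correct with probability at least $0.945$ on every consistent database. We bound this probability from above for uniformly random $s$ and $b$.

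Fix the seed. Let $F_o$ be the set of databases on which $Q=o$ has positive probability given this seed. For $x\in F_o$, let $\mu_{o,x}$ be the output distribution conditioned on the seed and on $Q=o$.

For each $o$ and $s$, choose a database $x_{o,s}\in F_o$ of the form $x(s,\cdot)$ if one exists, and put
$$\nu_{o,s}(J,c)=\mu_{o,x_{o,s}}(J,s(J),c).$$
If none exists, put $\nu_{o,s}=0$. These functions do not depend on $b$. Every $x(s,b)\in F_o$ is within distance one of $x_{o,s}$. So the probability of a correct output on $x(s,b)$ is at most
$$e^{\epsilon'}\max_o\sum_J\nu_{o,s}(J,b(J))+\delta'.\tag{7}$$
Let $\gamma=g_{m+1}(\epsilon',\delta')$, and split $\nu_{o,s}=\min\{\nu_{o,s},\gamma\}+(\nu_{o,s}-\gamma)_+$. By Lemma 17, the first part contributes at most $1/2+\sqrt{\gamma h/2}$ to the expected maximum in (7).

*No tuple is heavy.* To bound the second part, fix $o$, $J$, and the values of $s$ away from $J$. Choose a consistent database $\hat x\in F_o$ whose secrets agree with these values. If none exists, then $\nu_{o,s}=0$ whatever $s(J)$ is, and there is nothing to bound.

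The choice of $\hat x$ does not depend on $s(J)$. Whenever $x_{o,s}$ exists, it differs from $\hat x$ only in record $1$ and the records occurring in $J$. Strong blDP therefore gives
$$(\nu_{o,s}(J,c)-\gamma)_+\le e^{(m+1)\epsilon'}\mu_{o,\hat x}(J,s(J),c).$$
Summing over $c$ and averaging over $s(J)$ bounds the right side by $e^{(m+1)/2}2^{-L}$. Summing over $o$ and $J$ and using (6), the second part contributes at most $1/100$.

*Conclusion.* These bounds hold for every seed, so
$$0.945\le e^{1/2}\big(0.51+\sqrt{\gamma h/2}\,\big)+\delta'.$$
If $\gamma h\le1/200$, then also $\delta'\le\gamma\le1/200$, and the right side is below $0.93$. Hence $\gamma>1/(200h)$. On the other hand,
$$\gamma\le(m+1)\,\delta'e^{m\epsilon'}\le(m+1)\,\delta'\,e^{1/2}\,\delta^{-4\epsilon'/\ln n}.$$
Since $200e^{1/2}<330$, the theorem follows. ◀

**Proof of Proposition 11.** Let $\gamma=1/(200h)$ and $N=200\cdot2^h/\gamma$. A record is a table $[N]\to\{0,1\}$. The interaction outputs a uniform $J\in[N]$ and leaks entry $J$ of the first record. Its budget is $(0,0)$.

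Consider the databases whose first record is an arbitrary table $b$ and whose other records are zero. Any two of them are neighbors. Suppose a simulating pair exists. For each leaked value $o$, let $\nu_o$ be the conditional output distribution on one of these databases under which $o$ has positive probability. If there is no such database, let $\nu_o=0$.

Let $U$ be the set of $J$ with $\nu_o(J,c)>\gamma$ for some $o$ and $c$. Then $|U|\le2^h/\gamma=N/200$. So, for every $b$, the simulator outputs some $(J,b(J))$ with $J\notin U$ with probability at least $1-1/200-1/20=0.945$.

By blDP, this probability is at most $e^{1/2}\max_o\sum_{J\notin U}\nu_o(J,b(J))+1/200$. By Lemma 17, its average over $b$ is at most $e^{1/2}(1/2+1/20)+1/200<0.92$, a contradiction. ◀
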